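# Critical Behavior of Gaussian Comparison-based Search with Accurate Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

GaussSearch (Chumbalov et al., 2020) locates a target in $\mathbb R^d$ from noisy comparisons by repeatedly cutting a Gaussian belief across a direction of largest variance. Its convergence guarantee is stated for a fixed noise level. We ask what happens as the oracle becomes accurate. Even with a correct prior and likelihood, the answer is decided by how ties between directions are broken.

First, we study *exact* answers. With uniformly random tie-breaking the search is critical: it loses the target after order $d^{4/3}$ queries, and the limit law is the explosion time of the diffusion $dX=X^2ds+dB$. Using each random direction twice raises this lifetime to $e^{\Theta(d)}$, while using it three times lowers it to $O(d)$. An adaptive rule converges with probability $1-e^{-\Theta(d)}$, which is the best possible order.

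Second, we study *noisy* answers. Under random tie-breaking, lowering the noise below $e^{-\Theta(d^{1/3})}$ turns the search time from polynomial to doubly exponential in $d^{1/3}$. Suitable tie-breaking removes this slowdown at every noise level, with no change to the update.

## 1. Introduction

In comparison-based search, a user has a target in mind and reports which of two displayed objects resembles it more. If objects are points of $\mathbb R^d$, each answer is a noisy indication of the side of a hyperplane on which the target lies. The exact posterior is costly to maintain. Chumbalov et al. (2020) therefore replace it, after each answer, by the Gaussian with the same mean and covariance. They show that the most informative hyperplane through the mean is orthogonal to a top eigenvector of the covariance. They also show that the resulting algorithm, GaussSearch, converges almost surely when any point of $\mathbb R^d$ can be displayed.

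Their convergence proof normalizes the noise level to one, and it treats the choice among top eigenvectors as a technicality. This leaves a natural question: *does GaussSearch work better when the user makes fewer mistakes?*

We show that accuracy can hurt, and that the choice of eigenvectors determines when. From an isotropic prior, the search proceeds in *sweeps* of $d$ queries along an orthonormal basis. Every basis is optimal for the information criterion, and every basis leads to the same covariance at the end of the sweep. Yet with exact answers and large $d$, the outcomes differ sharply.

| Choice of bases | Queries until the target is lost |
|---|---|
| One fixed basis | $O(d)$ |
| New random basis every sweep | about $1.82\,\zeta_0\,d^{4/3}$, with $\zeta_0$ random |
| New random basis every two sweeps | $e^{\Theta(d)}$ |
| New random basis every $h\ge3$ sweeps | $O(d)$ |
| Adaptive rule of Section 4.4 | never, with probability $1-e^{-\Theta(d)}$ |

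We make three contributions. First, we find the exponent and the limit law for random tie-breaking. Second, we show that tie-breaking alone can stabilize the search, and we determine the order of the best achievable failure exponent. Third, we transfer these results to noisy answers.

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat exact and noisy answers, and Section 6 concludes. Each theorem is followed by a sketch, and complete proofs are in the supplementary material.

## 2. Related Work

**Comparison-Based Search.** Massimino and Davenport (2021) and Canal et al. (2019) give guarantees for other adaptive localization methods. The update of GaussSearch is assumed density filtering (Minka, 2001). Its one-dimensional form was analyzed by Chakraborty et al. (2011) when the noise dominates the uncertainty of the belief. They observe that moment matching is too concentrated in the opposite regime, and switch to a heuristic there. Granade and Wiebe (2022) note that a related Gaussian filter for phase estimation has finite range. Proposition 1 below is the same elementary effect, familiar from $\beta$-expansions (Daubechies et al., 2006). Our theorems concern what happens when the axes can move.

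**Sign Updates and Successive Refinement.** Kinouchi and Caticha (1992) obtain exponential error decay for a perceptron with selected queries, in a limit where the number of queries is proportional to $d$. The instability of Theorem 1 is invisible on that time scale. Jeong et al. (2024) prove nearly linear convergence of sign updates with geometrically decaying steps. They slow the decay according to the horizon, a freedom that GaussSearch does not have.

The recursion closest to ours appears in the encoder of Venkataramanan et al. (2014), whose bound amplifies fluctuations exponentially in the number of bits per coordinate. An estimate of that type would cover $O(\log d)$ sweeps here, whereas the true scale is $d^{1/3}$. Random rotations between stages are also used in residual quantization (Fristrup et al., 2026). An encoder, however, can see the size of its residual, and a search algorithm cannot. Our adaptive rule borrows from Lyubarskii and Vershynin (2010) the idea of flattening a vector with a random frame.

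**Noisy Tangent Bifurcations.** The diffusion $dX=X^2ds+dB$ and its mean explosion time are classical (Halperin, 1965). So is its use as a model for a noisy map tangent to the diagonal (Hirsch et al., 1982). To our knowledge, it has not been connected to Gaussian search before.

## 3. Preliminaries

We work in the dense setting of Chumbalov et al. (2020), where any hyperplane can be queried. Let $x_t\in\mathbb R^d$ be the target and $\sigma\ge0$ the noise level. Given the belief $\mathcal N(\mu,\Sigma)$, GaussSearch picks a unit eigenvector $w$ for the largest eigenvalue $v$ of $\Sigma$. It observes $y=\operatorname{sign}(w^T(x_t-\mu)+\sigma\varepsilon)$, with a fresh $\varepsilon\sim\mathcal N(0,1)$, and sets

$$\mu\leftarrow\mu+\gamma yw,\qquad \Sigma\leftarrow\Sigma-\gamma^2ww^T,\qquad \gamma=\frac{cv}{\sqrt{v+\sigma^2}}.\tag{1}$$

Here and below,

$$c=\sqrt{2/\pi},\qquad\lambda=\sqrt{1-c^2}\approx0.6028,\qquad b=c/\lambda\approx1.3236,\qquad R=\frac c{1-\lambda}\approx2.0088 .$$

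Unless stated otherwise, the prior is $\mathcal N(0,I)$ and $x_t$ is drawn from it.

Within a sweep, the top eigenspace is the orthogonal complement of the directions already used. After $k$ sweeps the belief is thus $\mathcal N(\mu_k,v_kI)$, where $v_k$ and the next step size $\gamma_k$ are deterministic. A *tie-breaking rule* chooses the directions using past answers and its own randomness.

The rule $\mathrm{Hold}(h)$ draws a uniformly random orthonormal basis at sweeps $0,h,2h,\dots$ and keeps it in between. Thus $\mathrm{Hold}(\infty)$ uses fixed axes. Running the power method to convergence from a random isotropic start gives $\mathrm{Hold}(1)$.

For $z\in\mathbb R^n$ write $\|z\|_*=\|z\|/\sqrt n$. We track the error and its size relative to the belief:

$$r_k=\|x_t-\mu_k\|_*,\qquad \xi_k=(x_t-\mu_k)/\sqrt{v_k},\qquad \rho_k=\|\xi_k\|_* .$$

When $\sigma=0$, we have $v_k=\lambda^{2k}$ and $\gamma_k=c\lambda^k$. A sweep then acts on the absolute value of each coordinate of $\xi_k$, in the current basis, by

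$$S(z)=|z-c|/\lambda .\tag{2}$$

Since $\|\mu_{k+1}-\mu_k\|_*=c\lambda^k$, the error has a limit $r_\infty$ under every rule, and

$$|r_\infty-\rho_k\lambda^k|\le R\lambda^k .\tag{3}$$

In particular $r_\infty>0$ as soon as $\rho_k\ge4$, and we then call the target *lost*.

The letters $C,\alpha$ denote positive constants that may change between lines. They may depend on $h$, but never on $d$ or $\sigma$.

## 4. Search with Exact Answers

Throughout this section, $\sigma=0$.

### 4.1 Keeping the Axes

**Proposition 1.** *Let the prior be $\mathcal N(0,\operatorname{diag}(\omega_i^2))$, and let all queries be along coordinate axes. Then the mean converges to the projection of $x_t$ onto $\prod_i[-R\omega_i,R\omega_i]$. A target drawn from the prior is found with probability $(2\Phi(R)-1)^d\approx0.955^d$.*

*Proof.* Each axis is queried infinitely often. The map $S$ sends $[0,R]$ into itself, so a normalized coordinate starting in $[-R,R]$ stays bounded. A coordinate starting outside receives the same answer forever, and the mean moves by $R\omega_i$ in total. ∎

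For generic $\omega_i$ there are no ties, so these queries are forced. An isotropic prior leaves room to do better.

### 4.2 Redrawing the Axes

Let $\zeta_x$ be the time at which the solution of $dX_s=X_s^2\,ds+dB_s$, $X_0=x$, reaches $+\infty$. Here $B$ is a standard Brownian motion. Let $\zeta_{-\infty}$ be the limit in law as $x\to-\infty$. The means are

$$\mathbb E\zeta_{-\infty}=(2/3)^{1/3}\,\Gamma(1/3)^2\approx6.27,\qquad \mathbb E\zeta_0=\tfrac23\,\mathbb E\zeta_{-\infty}.$$

**Theorem 1.** *Under $\mathrm{Hold}(1)$:*

*(i) For every $d\ge2$ and every target, $r_\infty>0$ almost surely.*

*(ii) As $d\to\infty$,*
$$\frac{\log(1/r_\infty)}{d^{1/3}}\ \Rightarrow\ \kappa\,\zeta_0,\qquad \kappa=\left(\frac{(\pi-2)^4}{2(\pi-3)}\right)^{1/3}\log\frac1\lambda\approx0.92 .$$

*(iii) Suppose instead that the targets satisfy $\|x_t\|_*\to\rho$. If $4/\pi-1<\rho<1$, then (ii) holds with $\zeta_{-\infty}$ in place of $\zeta_0$. If $\rho\notin[4/\pi-1,\,1]$, then $r_\infty$ exceeds a positive constant with probability tending to one.*

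*Proof sketch.* Up to fluctuations of order $d^{-1/2}$, a sweep adds $b^2(\rho_k-1)^2$ to $\rho_k^2$. The calibrated value $\rho=1$ therefore attracts from below and repels from above. Drift and fluctuations balance at distance $d^{-1/3}$ from it, over $d^{1/3}$ sweeps. We compute the Laplace transform of the escape time with an approximate martingale. ∎

Part (iii) shows that a cautious prior does little good. Multiplying its standard deviation by a factor between $1$ and $\pi/(4-\pi)\approx3.66$ raises the mean of the limit law by exactly one half. A larger factor loses the target within $O(1)$ sweeps.

### 4.3 Asking Twice

**Theorem 2.** *Each of the following holds with probability at least $1-Ce^{-\alpha d}$.*

*(i) Under $\mathrm{Hold}(2)$, $\;e^{\alpha d}\le\log(1/r_\infty)\le e^{Cd}$.*

*(ii) Under $\mathrm{Hold}(h)$ with $3\le h\le\infty$, $\;r_\infty\ge\alpha$.*

*Proof sketch.* A block of $h$ sweeps changes $\rho$ by a nearly deterministic map $F_h$. After one sweep, the coordinates have a slightly larger mean absolute value than a Gaussian of the same variance. The second sweep therefore makes more progress than the belief expects, and $F_2$ maps $[0,1]$ strictly inside itself. From the third sweep on, the coordinates in the tail outweigh this gain, and $F_h(\rho)\ge1.01\rho$ for $\rho\ge1$. ∎

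### 4.4 Restoring Convergence

**Theorem 3.** *There is a tie-breaking rule under which $\mu_k\to x_t$ with probability at least $1-Ce^{-\alpha d}$. Under every rule, this probability is at most $1-0.04^d$.*

*Proof sketch.* Two different consecutive answers along an axis certify that its coordinate is small, and it stays small while the axis is kept. We use the stability of $\mathrm{Hold}(2)$ to certify all but a small fraction of the axes. We then repeatedly exchange the remaining axes with a random subspace of the certified ones. This spreads the large coordinates thinly, and a potential that counts the uncertified axes and their energy contracts. ∎

By (3), convergence implies $r_k\le R\lambda^k$ for all $k$.

## 5. Search with Noisy Answers

Now let $0<\sigma<1$. We compare the sweep at which the error reaches the noise level with the sweep at which the belief claims that it has:

$$\tau=\min\{k:r_k\le\sigma\},\qquad K=\min\{k:v_k\le\sigma^2\}=\frac{\log(1/\sigma)}{\log(1/\lambda)}+O(1).$$

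**Theorem 4.**

*(i) Under $\mathrm{Hold}(h)$ with $3\le h\le\infty$, there is $\sigma_0(h)>0$ such that for $\sigma\le\sigma_0(h)$ we have $\tau\ge e^{\alpha/\sigma}$ with probability at least $1-Ce^{-\alpha d}$.*

*(ii) Under $\mathrm{Hold}(1)$, if $d\to\infty$ and $d^{-1/3}\log(1/\sigma)\to\theta\in[0,\infty)$, then*
$$\frac{\log\log(\tau+3)}{d^{1/3}}\ \Rightarrow\ (\theta-\kappa\zeta_0)_+ .$$
*Moreover, $\liminf\mathbb P(\tau\le K+j_d)\ge\mathbb P(\kappa\zeta_0>\theta)$ for every sequence $j_d\to\infty$.*

*(iii) For every $d$ and $\sigma$ there is a rule with $\mathbb P(\tau>K+j)\le C/\log j+Ce^{-\alpha d}$ for all $j\ge2$. If $\log(1/\sigma)\le d^3$, then $\mathrm{Hold}(2)$ is such a rule.*

*Proof sketch.* Up to sweep $K$, the search behaves like the exact search. After that, the steps have size of order $\sigma/(k-K+1)$. Removing a leftover error $r$ then takes $e^{\Theta(r/\sigma)}$ sweeps. ∎

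## 6. Conclusion

With accurate answers, Gaussian moment matching along random bases has no margin of stability. Choices that the information criterion cannot distinguish then produce linear, polynomial, exponential or infinite lifetimes.

Our results concern the dense setting and are mostly asymptotic, and we report no experiments. The margin of $\mathrm{Hold}(2)$ at $\rho=1$ is only about half a percent, so the constants $\alpha$ in the positive results are small. In moderate dimension, Proposition 1 suggests a simpler remedy: keep the axes and widen the prior by a factor of order $\sqrt{\log d}$. We do not know whether a rule that ignores the answers can converge with probability tending to one.

## A. Supplementary Material

Sections B–E prove Theorems 1–4. We use two standard inequalities (Vershynin, 2018, Chapters 5 and 2).

1. *Lévy.* If $u$ is uniform on the unit sphere of $\mathbb R^n$ and $\varphi$ is 1-Lipschitz, then $\mathbb P(|\varphi(u)-\mathbb E\varphi(u)|\ge a)\le2e^{-\alpha na^2}$.
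2. *Bernstein.* An average of $n$ i.i.d. sub-exponential variables deviates from its mean by more than $a$ with probability at most $2e^{-\alpha n}$. Here $\alpha$ depends only on $a$ and on a bound for the sub-exponential norm.

We write $g$ for a standard Gaussian variable or vector, and we may assume that $d$ is large, except in Theorem 1(i).

## B. Proof of Theorem 1

In the basis of sweep $k$, the vector $\xi_k$ equals $\rho_k\sqrt d\,u_k$, where the $u_k$ are i.i.d. uniform unit vectors. Put $A_k=\|u_k\|_1/\sqrt d$. Squaring (2) and averaging over coordinates gives

$$\lambda^2\rho_{k+1}^2=\rho_k^2-2cA_k\rho_k+c^2 .\tag{4}$$

Hence $\lambda^2(\rho_{k+1}^2-\rho_k^2)\ge c^2-A_k^2$. For $d\ge2$, the event $A_k\le0.75$ has positive probability, and it raises $\rho_k^2$ by at least $0.2$. Almost surely it eventually occurs 80 times in a row, after which $\rho_k\ge4$. This proves (i).

### B.1 Two lemmas

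**Lemma 1.** *The variable $W_k=(c-A_k)\sqrt{d/(1-3c^2/2)}$ satisfies $\mathbb EW_k=O(d^{-1/2})$, $\mathbb EW_k^2=1+O(1/d)$ and $\mathbb P(|W_k|>a)\le Ce^{-\alpha a^2}$.*

*Proof.* The length and direction of $g\in\mathbb R^d$ are independent, and $\mathbb E\|g\|=\sqrt d\,(1-\frac1{4d}+O(d^{-2}))$. Therefore
$$\mathbb EA_k=c\left(1+\tfrac1{4d}+O(d^{-2})\right),\qquad \mathbb EA_k^2=c^2+\frac{1-c^2}d .$$
These give the two moments. The tail bound is Lévy's inequality. ∎

Write $\langle x\rangle=1+|x|$. In the rest of this section, constants may depend on a parameter $q>0$ and on the limit $\rho$ in (iii).

**Lemma 2.** *The function $f(x)=\mathbb Ee^{-q\zeta_x}$ is smooth and increasing, with $f(-\infty)>0$ and $f(\infty)=1$. It solves $\frac12f''+x^2f'=qf$, and $|f^{(j)}(x)|\le C\langle x\rangle^{-j-1}$ for $j=1,2,3$.*

*Proof.* For bounded continuous $\varphi$, the only polynomially bounded solution of $\frac12y'+x^2y=\varphi$ is
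$$\mathcal K\varphi(x)=2\int_0^\infty e^{-\frac23(x^3-(x-u)^3)}\varphi(x-u)\,du .$$
We have $x^3-(x-u)^3\ge u(x^2+u^2)/6$ and $\langle x\rangle\le\langle x-u\rangle\langle u\rangle$. So $|\varphi|\le\langle x\rangle^{-p}$, with $p\ge0$, implies $|\mathcal K\varphi|\le C\langle x\rangle^{-p-2}$.

As in Feller's test for explosions, put $\psi_0=1$ and $\psi_j(x)=\int_{-\infty}^x\mathcal K\psi_{j-1}$. The function $m=\psi_1$ is bounded. Each $\psi_j$ is nondecreasing, so $\psi_j'\le\psi_{j-1}m'$ and $\psi_j\le m^j/j!$. Thus $\psi=\sum_jq^j\psi_j$ lies in $[1,e^{qm(\infty)}]$ and satisfies $\psi'=q\mathcal K\psi$, which gives the differential equation.

By Itô's formula, $e^{-qs}\psi(X_s)$ is a bounded martingale up to explosion. Since $X_s\ge x+B_s$, explosion can only be to $+\infty$. Hence $f=\psi/\psi(\infty)$.

The differential equation shows that all derivatives of $f$ are polynomially bounded. Differentiating it gives
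$$f'=q\mathcal Kf,\qquad f''=\mathcal K[(q-2x)f'],\qquad f'''=\mathcal K[(q-4x)f''-2f'],$$
and the three bounds follow in turn. ∎

Since $f(-\infty)\to1$ as $q\to0$, the variable $\zeta_{-\infty}$ exists and all $\zeta_x$ are finite. Differentiating at $q=0$ gives $\mathbb E\zeta_x=m(\infty)-m(x)$. The means in Section 4.2 follow from
$$m(\infty)=\sqrt{2\pi}\int_0^\infty u^{-1/2}e^{-u^3/6}du,\qquad m(\infty)-2m(0)=2\Big(\int_0^\infty e^{-2u^3/3}du\Big)^2 .$$

### B.2 The critical window

Let $\nu=\min\{k:\rho_k\ge4\}$. If $\rho_0<4$, then $\rho_\nu\le(4+c)/\lambda$, and (3) gives

$$\log(1/r_\infty)=\nu\log(1/\lambda)+O(1).\tag{5}$$

Define
$$N=\Big(\frac{4\lambda^2d}{b^6(1-3c^2/2)}\Big)^{1/3},\qquad X_k=\frac{b^2N}4(\rho_k^2-1),\qquad\delta=\frac1{\log d}.$$
Then $N\log(1/\lambda)=\kappa d^{1/3}$, so we need the limit law of $\nu/N$. Equation (4) becomes

$$\Delta_k:=X_{k+1}-X_k=\frac4{(1+\rho_k)^2}\,\frac{X_k^2}N+\frac{\rho_kW_k}{\sqrt N}.\tag{6}$$

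Replace $W_k$ by $0$ whenever $|W_k|>\log d$. Lemma 1 remains valid, and with probability $1-o(1)$ the first $d$ sweeps are unaffected. We will show that $\nu/N$ is tight for this modified chain, so it suffices to study it. While $\rho_k\le4$, it satisfies

$$\rho_{k+1}^2-\rho_k^2=b^2(\rho_k-1)^2+O(d^{-1/2}\log d).\tag{7}$$

Call $\{|\rho_k^2-1|\le\delta\}$ the *window*. By (7), $\rho_k^2$ increases by at least $\alpha\delta^2$ whenever $|\rho_k^2-1|\ge\delta/2$. So the chain can leave the window only upwards, and does not return before $\nu$. It spends $O(\delta^{-2})=o(N)$ sweeps outside the window before $\nu$.

Inside the window, $|X_k|\le CN\delta$ and $|\Delta_k|\le\langle X_k\rangle/2$. Given $X_k=x$, equation (6) and Lemma 1 yield
$$N\,\mathbb E\Delta_k=x^2+O(\delta\langle x\rangle^2),\qquad N\,\mathbb E\Delta_k^2=1+O(\delta\langle x\rangle^3),\qquad N\,\mathbb E|\Delta_k|^3=O(\delta\langle x\rangle^4).$$
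By Taylor's formula and Lemma 2,
$$\mathbb Ef(x+\Delta_k)=f(x)+\frac{qf(x)+O(\delta)}N=f(x)\,e^{(q+O(\delta))/N}.$$

Start the chain at $x$ in the window and let $\nu'$ be its exit time. Up to $\nu'$, the processes $e^{-(q\pm C\delta)k/N}f(X_k)$ are a bounded supermartingale and a bounded submartingale, respectively. Also $f(X_{\nu'})=1-o(1)$, because $N\delta\to\infty$. Changing $q$ by $O(\delta)$ changes $e^{-qy}$ by $O(\delta)$, uniformly in $y\ge0$. Optional stopping therefore gives

$$\mathbb Ee^{-q\nu'/N}=f(x)+o(1),\quad\text{uniformly in the window}.\tag{8}$$

For a Gaussian target, $\rho_0^2-1$ has order $d^{-1/2}$, so $X_0\to0$ in probability. Then (8), which holds for every $q>0$, gives $\nu/N\Rightarrow\zeta_0$. With (5), this proves (ii).

For (iii), put $\rho_*=2c^2-1=4/\pi-1$ and rewrite (7) as
$$\lambda^2(\rho_{k+1}^2-1)=(\rho_k-1)(\rho_k-\rho_*)+o(\delta).$$
Suppose that $\rho_*<\rho<1$. Below the window the chain increases, so $\rho_k-\rho_*\ge\alpha$ there. Every step from below the window thus ends with $\rho_{k+1}^2-1\le-\alpha\delta$. The chain therefore enters the window at some $x\le-\alpha N\delta$, and (8) gives $\nu/N\Rightarrow\zeta_{-\infty}$.

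If $\rho\notin[\rho_*,1]$, then either $\nu=0$ or $\rho_1\ge1+\alpha$. By (7), $\nu=O(1)$, and (3) completes the proof. ∎

## C. Proof of Theorem 2

Let $S^j$ be the $j$-th iterate of $S$, and put $F_j(\rho)=(\mathbb E[S^j(\rho|g|)^2])^{1/2}$. Both $S^j$ and $F_j$ are $\lambda^{-j}$-Lipschitz. The next lemma allows noise, for use in Section E. Put $s_k=\sigma/\sqrt{v_k}$.

**Lemma 3.** *Fix $j$, $\bar\rho$ and $\eta>0$. There are $s_*,C,\alpha>0$ with the following property. Suppose that $\rho_k\le\bar\rho$ and $s_k\le s_*$, and that a fresh random basis is kept for $j$ sweeps. Then $|\rho_{k+j}-F_j(\rho_k)|\le\eta$ with conditional probability at least $1-Ce^{-\alpha d}$.*

*Proof.* In the new basis, $\xi_k$ can be written as $\rho_kg/\|g\|_*$. Its $\|\cdot\|_*$-distance to $\rho_kg$ is $\rho_k|1-\|g\|_*|$. For $\sigma=0$, apply Bernstein's inequality to $g_i^2$ and to $S^j(\rho_k|g_i|)^2$, and use the Lipschitz property.

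For $\sigma>0$, a sweep with $s_k=s$ sends a coordinate $z$ to

$$z'=\frac{z-c_s\operatorname{sign}(z+s\varepsilon)}{\lambda_s},\qquad c_s=\frac c{\sqrt{1+s^2}},\quad\lambda_s=\sqrt{1-c_s^2},\tag{9}$$

and sends $s$ to $s/\lambda_s\le s/\lambda$. A wrong answer requires $|z|\le s|\varepsilon|$. Hence $\big||z'|-S(|z|)\big|\le Cs(1+|z|+|\varepsilon|)$ for $s\le1$. Except with probability $Ce^{-\alpha d}$, the $j$ noise vectors have $\|\varepsilon\|_*\le2$. The noise then changes $\rho_{k+j}$ by at most $Cs_*$. ∎

**Lemma 4.** *We have $F_2\le0.998$ on $[0,1.001]$. For $h\ge3$ and $\rho\ge1$, we have $F_h(\rho)\ge1.01\rho$. Finally, $F_9(1)\ge5$.*

*Proof.* Since $\lambda^2S^2(z)=\big||z-c|-c\lambda\big|$,
$$\lambda^4F_2(\rho)^2=\rho^2-2c^2\rho+c^2+c^2\lambda^2-2c\lambda\,\mathbb E\big|\rho|g|-c\big| .$$
For any $a\in[0,\infty]$,
$$\mathbb E\big|\rho|g|-c\big|\ge\mathbb E\big[(\rho|g|-c)\operatorname{sign}(|g|-a)\big]=c\rho\,(2e^{-a^2/2}-1)+c\,(4\Phi(a)-3).$$
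Three choices of $a$ give the following bounds.

| $a$ | Upper bound on $\lambda^4F_2(\rho)^2$ | Used on |
|---|---|---|
| $\infty$ | $\rho^2-0.505\rho+0.101$ | $[0,0.5]$ |
| $1.5$ | $\rho^2-1.004\rho+0.306$ | $[0.5,0.7]$ |
| $0.8$ | $\rho^2-1.6203\rho+0.7509$ | $[0.7,1]$ |

Each bound is convex and at most $0.1306$ at both endpoints, whereas $\lambda^4>0.1320$. So $F_2\le0.995$ on $[0,1]$, and the Lipschitz property gives the first claim.

Next, $\lambda^hS^h(z)$ is the distance from $z$ to some point of $Q_h=\{c(1\pm\lambda\pm\dots\pm\lambda^{h-1})\}$. Therefore

$$\lambda^{2h}F_h(\rho)^2/\rho^2\ \ge\ \mathbb E\operatorname{dist}(|g|,Q_h/\rho)^2\ \ge\ J(\max Q_h/\rho),\tag{10}$$

where $J(a)=\mathbb E(|g|-a)_+^2=2(1+a^2)\Phi(-a)-ca\,e^{-a^2/2}$ is decreasing. We must show that the left side of (10) is at least $1.01^2\lambda^{2h}$.

For $h\ge5$, use $J(2.01)>0.011$ and $\lambda^{10}<0.0064$. The same bound on $J$ gives $F_9(1)\ge5$. For $h=4$, use $\max Q_4<1.75$, $J(1.75)>0.023$ and $\lambda^8<0.0175$.

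For $h=3$, we have $1.01^2\lambda^6<0.049$ and $Q_3\approx\{0.027,\,0.607,\,0.989,\,1.569\}$. If $\rho\ge1.083$, use $J(1.45)>0.051$.

If $1\le\rho\le1.083$, the first and third gaps of $Q_3/\rho$ have length $2c\lambda^2/\rho\ge0.535$. The density of $|g|$ is at least $0.66$ on the first and $0.23$ on the third. So the middle term of (10) is at least
$$J(1.57)+0.89\cdot0.535^3/12>0.038+0.011=0.049 .\qquad∎$$

*Proof of (i).* Except with probability $Ce^{-\alpha d}$, we have $\rho_0\le1.001$. By Lemmas 3 and 4, a block starting in $[0,1.001]$ ends in $[0,0.999]$, except with probability $Ce^{-\alpha d}$. A union bound over $e^{\alpha d/2}$ blocks and (3) give the lower bound.

For the upper bound, call a block *aligned* if $\|u-e_1\|\le0.01$, where $u$ is the direction of $\xi_k$ in the new basis. This has conditional probability at least $e^{-C_1d}$ for an absolute constant $C_1$. Comparing with $u=e_1$ and using $S^2(0)>0.87$, an aligned block gives
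$$\rho_{k+2}\ge\max\Big\{\frac{\rho_k-R/\sqrt d}{\lambda^2},\ 0.87\sqrt{1-1/d}\Big\}-\frac{0.01\rho_k}{\lambda^2}\ge\max\{2\rho_k,\,0.8\}.$$
Four aligned blocks in a row lose the target. They occur within $O(e^{5C_1d})$ sweeps, except with probability $\exp(-e^{C_1d})$. Now apply (3). ∎

*Proof of (ii).* For finite $h\ge3$, the iterates of $F_h$ from $1$ exceed $5$ after a bounded number of steps. For $h=\infty$, use $F_9(1)\ge5$. All $F_j$ are Lipschitz and positive on $(0,\infty)$, and $\rho_0$ concentrates at $1$. Apply Lemma 3 a bounded number of times, with a small $\eta$. We obtain $k_1=k_1(h)$ such that, with probability $1-Ce^{-\alpha d}$,

$$\rho_k\ge\alpha\ \text{ for all }k\le k_1,\qquad\rho_{k_1}\ge4 .\tag{11}$$

This holds for $\sigma=0$ and for all sufficiently small $\sigma$. With (3), it proves (ii). ∎

## D. Proof of Theorem 3

By (3), every rule fails if all coordinates of $x_t$ exceed $R$ in absolute value. This has probability $(2\Phi(-R))^d\ge0.04^d$.

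We now construct the rule. Consider two consecutive answers along an axis whose normalized coordinate is $z$ before the first of them. They differ if $|z|<c$, and only if $|z|\le c$. Moreover, $S$ maps $[0,b]$ into itself.

The rule labels each axis *settled* or *active*, in such a way that settled coordinates of $\xi_k$ lie in $[-b,b]$. Let $n$ be the number of active axes and $D=d-n$. Let $z\in\mathbb R^n$ and $y\in\mathbb R^D$ collect the active and settled coordinates. Fix a small absolute constant $\eta>0$. If an instruction below cannot be carried out, the rule continues arbitrarily.

### D.1 Settling most axes

Initially $n=d$. While $n>\eta d/2$, repeat the following round.

1. Draw a uniformly random basis of the active subspace, and keep the settled axes.
2. Run two sweeps.
3. Settle $\lfloor n/500\rfloor$ active axes whose two answers differ.

Suppose that $\|z\|_*\le1.001$ at the start of a round. Apply Lemmas 3 and 4 in dimension $n$, and Bernstein's inequality to the representation $\|z\|_*\,g/\|g\|_*$ of the active coordinates. With probability $1-Ce^{-\alpha n}$, enough of them lie in $(-c,c)$ for step 3, and $\|z\|_*\le0.999$ after step 2. Step 3 then leaves $\|z\|_*\le0.999/\sqrt{0.998}\le1.001$.

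This phase has $O(1)$ rounds. With probability $1-Ce^{-\alpha d}$, it ends with
$$\Psi:=n+\frac{\lambda^8}{25}\|z\|^2\le\eta d .$$

### D.2 Settling the rest

While $n>0$, repeat the following round.

1. Draw a uniformly random $D\times n$ matrix $V$ with orthonormal columns. Make the orthogonal change of basis that turns $(z,y)$ into
$$z'=V^Ty,\qquad y'=y-VV^Ty+Vz .$$
2. Run four sweeps.
3. Relabel all $d$ axes. An axis is active if and only if its four answers agree.

We analyze a round that starts with $\Psi\le\eta d$. Until $\eta$ is fixed, the constants $C,\alpha$ do not depend on it.

Write $VV^Ty=\beta y+p_1$ with $p_1\perp y$, and put $p_2=Vz$. Then $0\le\beta\le1$, $\|p_1\|\le\|z'\|$, and $y'=(1-\beta)y-p_1+p_2$. Rotation invariance gives three facts.

- Given $\|z'\|$, the vector $p_1$ is uniform on a sphere in $y^\perp$.
- The vector $p_2$ is uniform on the sphere of radius $\|z\|$ in $\mathbb R^D$.
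- The length $\|z'\|$ is distributed as that of the first $n$ coordinates of a uniform vector in $\mathbb R^D$ of length $\|y\|\le b\sqrt D$.

The last fact gives $\mathbb E\|z'\|^2\le b^2n$ and $\mathbb E\|z'\|^4\le3b^4n^2$.

An axis with coordinate $u$ after step 1 becomes active only if $|u|\ge a:=c(1+\lambda+\lambda^2)$. It then contributes at most $1+u^2/25\le0.45u^2$ to the new potential $\Psi'$.

Since $a-b>0.24$, the inequality $|y_i'|\ge a$ forces $M_i:=\max(|p_{1,i}|,|p_{2,i}|)\ge0.12$. In that case $|y_i'|\le b+2M_i\le80(M_i-0.1)$. Let $H(p)$ be the distance from $p$ to $[-0.1,0.1]^D$. We have shown that

$$\Psi'\le0.45\|z'\|^2+CH(p_1)^2+CH(p_2)^2 .\tag{12}$$

If $p$ is uniform on a sphere of radius $r$ in a subspace of dimension at least $d/2$, then
$$\mathbb EH(p)^2\le100\sum_i\mathbb Ep_i^4\le Cr^4/d .$$
Because $0.45b^2<0.8$, it follows that for small $\eta$

$$\mathbb E\Psi'\le0.8\,n+C(n^2+\|z\|^4)/d\le(0.8+C\eta)\Psi\le0.9\,\Psi .\tag{13}$$

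The function $H$ is 1-Lipschitz. By Lévy's inequality, with probability $1-Ce^{-\alpha\eta^2d}$ we have $\|z'\|\le(b\sqrt\eta+\eta)\sqrt d$ and $H(p_1),H(p_2)\le C\eta\sqrt d$. Then (12) gives $\Psi'\le(0.8+C\sqrt\eta)\eta d\le\eta d$, again for small $\eta$.

Fix such an $\eta$. The potential exceeds $\eta d$ during the first $d$ rounds with probability at most $Cd\,e^{-\alpha d}$. By (13), the probability that it does not, and is still at least $1$ after $d$ rounds, is at most $0.9^d\eta d$. Finally, $\Psi<1$ means $n=0$.

So with probability $1-Ce^{-\alpha d}$, all axes are settled by a sweep $k_0=4d+O(1)$. The rule keeps that basis, and $r_k\le b\lambda^k$ from then on. ∎

## E. Proof of Theorem 4

**Lemma 5.** *We have $\alpha\sigma\le\lambda^K\le\sigma$. For $k<K$, $|\gamma_k-c\lambda^k|\le C\sigma^2\lambda^{-k}$, and these bounds sum to at most $C\sigma$. For $k\ge K$, $\alpha\sigma\le(k-K+1)\gamma_k\le C\sigma$.*

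*Proof.* In the notation of (9), $\sqrt{v_k}=\prod_{j<k}\lambda_{s_j}\ge\lambda^k$ and $\gamma_k=c_{s_k}\sqrt{v_k}$. For $k<K$ we have $s_k<1$, and $s_k$ grows at least geometrically. Since $\lambda_s=\lambda(1+O(s^2))$, we get $\sqrt{v_k}=\lambda^k(1+O(s_k^2))$ for $k\le K$. Together with $s_k\le\sigma\lambda^{-k}$ and $1\le s_K\le1/\lambda$, this proves the first two claims.

The last claim is the usual harmonic decay (compare Lemma 1 of Chumbalov et al., 2020). For $k\ge K$,
$$s_{k+1}^2-s_k^2=\frac{c^2s_k^2}{s_k^2+\lambda^2}\in[c^2/2,\,c^2],\qquad\gamma_k=\frac{c\sigma}{s_k\sqrt{1+s_k^2}}.\qquad∎$$

Consequently, under every rule,

$$r_l\ge r_k-R\lambda^k-C\sigma\log(l+2)\qquad(k\le K,\ l\ge k).\tag{14}$$

Let $\mathcal F_k$ be generated by the target and the first $k$ sweeps.

**Lemma 6.** *If a fresh random basis is drawn every $h<\infty$ sweeps after sweep $K$, then*
$$\mathbb E\big[\log(1+(\tau-K)_+)\mid\mathcal F_K\big]\le C(1+r_K/\sigma).$$

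*Proof.* Let $e_i$ be the coordinates of $x_t-\mu_k$ in the current basis. Averaging over the answers,
$$\mathbb Er_{k+1}^2=r_k^2+\gamma_k^2-\frac{2\gamma_k}d\sum_i|e_i|\big(2\Phi(|e_i|/\sigma)-1\big).$$
All summands are nonnegative. If the basis is fresh and $r_k>\sigma$, each has mean at least $\alpha r_k$. Using $r_{k+1}\le(r_{k+1}^2+r_k^2)/(2r_k)$, we get for $k<\tau$
$$\mathbb E[r_{k+1}\mid\mathcal F_k]\le r_k-\alpha\gamma_k\mathbf 1\{\text{basis }k\text{ is fresh}\}+\gamma_k^2/(2\sigma).$$
Also $\sum_{k\ge K}\gamma_k^2\le v_K\le\sigma^2$. So the sum of $\gamma_k$ over fresh sweeps in $[K,\tau)$ has conditional mean at most $C(r_K+\sigma)$. By Lemma 5, that sum is at least $\alpha\sigma(\log(1+(\tau-K)_+)-C)$. ∎

*Proof of (i).* For small $\sigma$ we have $k_1\le K$, and (11) implies $\tau>k_1$. Then (14) gives $\sigma\ge(4-R)\lambda^{k_1}-C\sigma\log(\tau+2)$ whenever $\tau$ is finite. ∎

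*Proof of (ii).* Let $\bar r_k$ be the error of the exact search. Couple the two error sequences by using the same $r_0$ and the same vectors $u_k$ of Section B. The function
$$G_k(r,\gamma)=(r^2-2\gamma rA_k+\gamma^2)^{1/2}$$
is 1-Lipschitz in each argument, and
$$\bar r_{k+1}=G_k(\bar r_k,c\lambda^k),\qquad r_{k+1}^2=G_k(r_k,\gamma_k)^2+4\gamma_kL_k .$$
Here $L_k=\frac1d\sum_i|e_i|\,\mathbf 1\{\text{answer }i\text{ is wrong}\}$ and $e=r_k\sqrt d\,u_k$. A wrong answer requires $|e_i|\le\sigma|\varepsilon_i|$, and $e_i$ has conditional density at most $C/r_k$. So $\mathbb E[L_k\mid\mathcal F_k]\le C\sigma^2/r_k$.

Let $\mathcal G$ be the event that $r_0\ge1/2$ and $A_k\le0.9$ for all $k<K$. Its probability tends to one by Lemma 1. On $\mathcal G$ we have $G_k(r,\gamma)\ge0.4\gamma$. Hence $r_k\ge\alpha\lambda^k$ for $k\le K$, and
$$|r_{k+1}-\bar r_{k+1}|\le|r_k-\bar r_k|+|\gamma_k-c\lambda^k|+5L_k .$$
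Summing, and using Lemma 5 and (3), gives

$$\mathbb E\big[|r_K-\bar r_\infty|;\,\mathcal G\big]\le C\sigma .\tag{15}$$

On $\mathcal G$ we also have $r_K\le r_k+C\lambda^k\le Cr_k$ for all $k\le K$. So either $r_K\le C\sigma$, or $\tau>K$ and (14) applies with $k=K$. In both cases $\log(\tau+3)\ge\alpha(1+r_K/\sigma)$. In the other direction, Lemma 6 shows that $\log(1+(\tau-K)_+)/(1+r_K/\sigma)$ is tight.

Put $Y=\bar r_\infty/\sigma$. Since $K=O(d^{1/3})$, these two bounds and (15) give
$$d^{-1/3}\big(\log\log(\tau+3)-\log(1+Y)\big)\to0\quad\text{in probability}.$$
By Theorem 1, $d^{-1/3}\log Y\Rightarrow\theta-\kappa\zeta_0$, which proves the limit law. Finally, $(\tau-K)_+\mathbf 1\{Y\le1\}$ is tight, and $\liminf\mathbb P(Y\le1)\ge\mathbb P(\kappa\zeta_0>\theta)$. ∎

*Proof of (iii).* By Lemma 6 and Markov's inequality, it suffices to find an event $\mathcal E\in\mathcal F_K$ of probability $1-Ce^{-\alpha d}$ with $\mathbb E[r_K;\mathcal E]\le C\sigma$.

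Suppose first that $\log(1/\sigma)\le d^3$, and use $\mathrm{Hold}(2)$. Take $s_*\le\lambda^2$ in Lemma 3. By Lemma 4 and a union bound over $O(d^3)$ blocks, we have $\rho_k\le1.001$ at the first even $k$ with $s_k>s_*$, except with probability $Ce^{-\alpha d}$. This $k$ is at most $K$, and $\lambda^k\le\sqrt{v_k}\le C\sigma$. Lemma 5 now gives $r_K\le C\sigma$.

Suppose next that $\log(1/\sigma)>d^3$. Run the rule of Section D for $k_0$ sweeps, keep the resulting basis until sweep $K$, and then use $\mathrm{Hold}(1)$.

Fix the rule's internal randomness. Over all answer sequences, the exact search can query at most $2^{Cd^2}$ hyperplanes in its first $k_0$ sweeps. Given the same answers, the noisy search queries parallel hyperplanes within distance $C\sqrt d\,\sigma$ of these, by Lemma 5.

Except with probability $2^{Cd^2}\sqrt\sigma+Cd^2e^{-d^2/2}$, the target is farther than $\sqrt\sigma$ from all the exact hyperplanes, and every noise variable in these sweeps has $|\varepsilon|\le d$. The two searches then receive the same answers. So, on an event $\mathcal E\in\mathcal F_{k_0}$ of probability $1-Ce^{-\alpha d}$, every coordinate of $x_t-\mu_{k_0}$ has absolute value at most $b\lambda^{k_0}+C\sqrt d\,\sigma\le R\lambda^{k_0}$.

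Follow one such coordinate $e_k$ for $k_0\le k<K$. It satisfies
$$|e_{k+1}|\le\max\{|e_k|-\gamma_k,\ \gamma_k+\sigma|\varepsilon_k|\}.$$
Since $R-c=R\lambda$ and $R\lambda-c>0.4$, the excess $E_k=(|e_k|-R\lambda^k)_+$ obeys
$$E_{k+1}\le E_k+|\gamma_k-c\lambda^k|+(\sigma|\varepsilon_k|-0.4\lambda^k)_+\le E_k+C\sigma^2\lambda^{-k}(1+\varepsilon_k^2).$$
On $\mathcal E$ we have $E_{k_0}=0$. By Lemma 5, $E_K\mathbf 1_{\mathcal E}$ has $L^2$ norm at most $C\sigma$. Hence $\mathbb E[r_K^2;\mathcal E]\le C\sigma^2$, which gives the required bound. ∎
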